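# The Price of Reused Sources: Minimax Strategic Damage under Delayed Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

A fake reviewer is bought once but can report many times. A recent analysis of agent reputation shows that strategic reports of total post-cap mass $M$ cause cumulative estimation error $\Theta(M)$. Its lower bound uses new sources in every round, and it leaves open what one-time spending can achieve. We determine the minimax error when sources are reused. Let $A$ be the sum of the strategic sources' peak weights. Over $T$ rounds, with validation delay $D$ and validation variance at most $\tau^2$, the strategic error is

$$\Theta\Big(\min\Big\{M,\ \sqrt{DAM\ell}+\sqrt{\tau T}\,(AM\ell)^{1/4}\Big\}\Big),\qquad \ell=\log(1+T/M),$$

with universal constants. The earlier rate is the endpoint $A=M$. A deterministic polynomial-time estimator attains the bound under adaptive weights and unlimited turnover of honest sources. In particular, a fixed budget buys only sublinear damage, apart from a factor of at most $5/4$ on the clean error.

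## 1 Introduction

A cap limits what a source can do in one round. It does not stop that source from returning in the next. Each return, however, gives the platform another report to compare with an outcome. The comparison is late and noisy, and it may implicate nobody: honest users can disagree sharply while their average is correct.

Anonymous (2027), which we call the FARR-SC paper, studies this setting. Its Theorem 1 shows that a capped average loses at most the strategic mass $\varepsilon_t$ in round $t$. It also shows that fresh sources force every estimator to lose $\frac12\sum_t\varepsilon_t$. The paper bounds each $\varepsilon_t$ by the attacker's spending, but notes that reuse prevents a bound on the sum. Its guarantee against a fixed budget is therefore linear in the horizon.

We show that the damage can be sublinear even when $\sum_t\varepsilon_t$ is linear, and we find its exact order. Write $\varepsilon=M/T$ for the average strategic mass and $L=M/A$ for the number of times a unit of purchased weight is used. The minimax damage is of order

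$$M\cdot\min\Big\{1,\ \Big(\frac{D\ell}{L}\Big)^{1/2}+\Big(\frac{\tau^2\ell}{\varepsilon^2L}\Big)^{1/4}\Big\}.$$

Purchased weight thus keeps its full effect for about $\ell(D+\tau^2/\varepsilon^2)$ uses and then loses value. Delay and noise enter through separate terms, and the number of honest sources does not enter at all.

## 2 Problem Formulation

In round $t\le T$, the learner sees finitely many sources $j$, with scores $x_{j,t}\in[0,1]$ and weights $w_{j,t}\ge0$ summing to one. Absent sources have weight zero. Scores and weights may be the output of any clipping and capping layer, including that of FARR-SC.

A hidden set $S$ of sources is strategic. A source's status is fixed when it first appears, although a strategic source may behave honestly for as long as it likes. The strategic mass and honest aggregate are

$$\varepsilon_t=\sum_{j\in S}w_{j,t}\le\frac12,\qquad h_t=\frac1{1-\varepsilon_t}\sum_{j\notin S}w_{j,t}x_{j,t}.$$

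The learner observes neither. It outputs an estimate $\widehat\theta_t$ of the current quality $\theta_t$. An outcome $Y_t\in[0,1]$ arrives at the start of round $t+D$, where $D\ge1$ is an integer.

Qualities, participation, weights and scores may depend on the entire past, including pending outcomes. Let $\mathcal F_t$ contain the learner's inputs, the qualities and the source statuses through round $t$, together with $Y_1,\dots,Y_{t-1}$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Assumption 1 (Honest aggregate and validation).** *Each batch comes with a clean error level $b_t\in[0,1]$ such that $\mathbb E[(h_t-\theta_t)^2\mid b_t]\le b_t^2$. For some $\tau\in[0,1/2]$,*

$$\mathbb E_tY_t=\theta_t,\qquad \mathbb E_t(Y_t-\theta_t)^2\le\tau^2.$$

The honest-score model of FARR-SC, applied to the surviving honest weights, permits $b_t=\min\{1,\beta_t+b_{\mathrm{rob},t}+\sigma/\sqrt{n_{\mathrm{eff},t}}\}$ in its notation. Our $h_t$ is its clean aggregate unless honest and strategic sources share a binding cluster cap.

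The condition on $\mathbb E_tY_t$ says that reports and earlier outcomes do not predict the validation noise. The FARR-SC upper bound uses no outcomes and does not need this condition, but its hard instance satisfies it. The variance condition always holds with $\tau=1/2$.

Let $\mathcal E(M,A)$ be the class of environments that satisfy Assumption 1 and, almost surely,

$$\sum_{t\le T}\varepsilon_t\le M,\qquad \sum_{j\in S}\max_{t\le T}w_{j,t}\le A.$$

We call the second sum the attacker's *capacity*. It charges each source once. Total mass is at most $T$ times capacity, so we take $0<M\le T/2$ and $A\ge M/T$.

## 3 Layered Replay

The estimator keeps a ledger of suspicion and averages the reports after discounting suspected weight. It has parameters $\pi\in(0,1/2]$ and $\lambda\in(0,1]$. Set

$$\ell=\log(1+1/\pi)>1,\qquad N=D+\frac{\tau^2}{(\lambda\pi)^2},\qquad \alpha=\frac{\lambda}{200N}.$$

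**Weight layers.** A source's weight may grow during warmup. We therefore split source $j$ into layers $i=(j,a)$ with $a\in[0,1)$, each inheriting its score and status. The active layers are $W_t=\{(j,a):a<w_{j,t}\}$.

Integrals over layers use counting measure in $j$ and Lebesgue measure in $a$. Thus $W_t$ has measure one, and the strategic layers that are ever active have measure at most $A$.

**Suspicion.** Each layer has a ledger value $G_{i,t}$, equal to zero for $t\le1$. Its suspicion is $q(G_{i,t})$, where

$$q(G)=\pi\big(e^{\Lambda(G)}-1\big),\qquad \Lambda(G)=\int_0^G\min\{1,\ u_+,\ (\ell+1-u)_+\}\,du.$$

The function $q$ rises from $0$ on $(-\infty,0]$ to $1$ on $[\ell+1,\infty)$. For a ledger $G$, define

$$\operatorname{Mean}_t(G)=\frac{\int_{W_t}(1-q(G_i))\,x_{i,t}}{\int_{W_t}(1-q(G_i))},$$

with value $1/2$ if the denominator vanishes. The output is $\widehat\theta_t=\operatorname{Mean}_t(G_{t-D+1})$, which uses only matured outcomes.

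**Replay.** When $Y_t$ arrives, the learner re-evaluates batch $t$ using the ledger $G_t$, which is now available. It computes

$$z_t=\operatorname{Mean}_t(G_t),\qquad m_t=\int_{W_t}q(G_{i,t}),\qquad \rho_t=\lambda(m_t+\pi),$$

$$y_t=\operatorname{clip}_{[-1/2,\,1/2]}\Big(\frac{\alpha(Y_t-z_t)}{b_t+\rho_t}\Big).$$

Call the round *regular* if $m_t\le3/4$ and *saturated* otherwise. The update is $G_{i,t+1}=G_{i,t}+g_{i,t}$, where $g_{i,t}=0$ outside $W_t$ and, on $W_t$,

$$g_{i,t}=\begin{cases}-y_t(x_{i,t}-z_t)-6\alpha\lambda&\text{in regular rounds},\\-8\alpha&\text{in saturated rounds}.\end{cases}$$

Layers that pull the average away from the outcome gain suspicion. The negative constants gradually forgive all active layers.

A source's ledger is piecewise constant in $a$ and gains at most one breakpoint per report. Each report therefore costs $O(T)$ arithmetic operations, or $O(1)$ if the source's weight is the same whenever it appears.

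## 4 Theory

All proofs are in Appendix A. Put

$$\ell=\log(1+T/M),\qquad R_1=\sqrt{DAM\ell},\qquad R_2=\sqrt{\tau T}\,(AM\ell)^{1/4},\qquad R=R_1+R_2.$$

**Theorem 1 (Minimax damage of reusable sources).** *If $150R\le M$, run Layered Replay with $\pi=M/T$ and $\lambda=5R/M$. Otherwise output $\sum_jw_{j,t}x_{j,t}$. In every environment in $\mathcal E(M,A)$,*

$$\mathbb E\sum_{t\le T}|\widehat\theta_t-\theta_t|\le\mathbb E\sum_{t\le T}(1+\varepsilon_t^2)\,b_t+\min\{M,150R\}.$$

*Conversely, for every randomized online estimator, some environment in $\mathcal E(M,A)$ has $b_t\equiv0$, a fixed sequence of batches, and*

$$\mathbb E\sum_{t\le T}|\widehat\theta_t-\theta_t|\ge\frac1{256}\min\{M,R\}.$$

The clean term is also necessary. If $b_t\equiv b\le1/2$, honest scores of $1/2$ and independent targets $\theta_t=Y_t=1/2\pm b$ force error $bT$. The full minimax error is then $\Theta(bT+\min\{M,R\})$.

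Table 1: Minimax strategic error when $M=\varepsilon T$. The FARR-SC upper bound is $\varepsilon T$ in every row.

| Regime | Order of the error |
|---|---|
| Fresh sources, $A=\varepsilon T$ | $\varepsilon T$ |
| One purchase, $A=\varepsilon$ | $\min\{\varepsilon T,\ \varepsilon\sqrt{DT\ell}+\sqrt{\tau\varepsilon}\,\ell^{1/4}T^{3/4}\}$ |
| One purchase, exact validation | $\min\{\varepsilon T,\ \varepsilon\sqrt{DT\ell}\}$ |

Capacity is the quantity that warmup caps control. The budget model in Appendix A.4 of the FARR-SC paper has the following properties. A source with validation mass $V$ has unnormalized weight at most $\mathrm{cap}_{\rm cold}+(\mathrm{cap}_{\max}-\mathrm{cap}_{\rm cold})V/K_{\rm cap}$. A source costs at least $c_{\rm src}$, and a unit of validation mass costs at least $c_{\min}$. Honest weight is at least $W_{\min}$ in every batch.

**Corollary 1 (One-time spending bounds cumulative damage).** *In that model, suppose Assumption 1 holds and the attacker's total budget $B$ satisfies*

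$$A_B:=\frac B{W_{\min}}\Big(\frac{\mathrm{cap}_{\rm cold}}{c_{\rm src}}+\frac{\mathrm{cap}_{\max}-\mathrm{cap}_{\rm cold}}{c_{\min}K_{\rm cap}}\Big)\in(0,1].$$

*With $\ell=\log(2+1/A_B)$, the estimator of Theorem 1 has expected cumulative error at most*

$$\tfrac54\,\mathbb E\sum_tb_t+150\Big(A_B\sqrt{DT\ell}+\sqrt{\tau A_B}\,\ell^{1/4}T^{3/4}\Big).$$

**Corollary 2 (Decision risk).** *Suppose the failure probability $p(\theta)$ is $L_p$-Lipschitz and each action's risk is $L_R$-Lipschitz in $p$. The expected cumulative excess risk of plug-in Bayes actions is at most $2L_RL_p$ times the upper bound of Theorem 1.*

*For the converse, let $\theta^\star\in(0,1)$, $p(\theta^\star)\in(0,1)$ and $c_0>0$. Suppose that, within a fixed neighborhood of $\theta^\star$, each action has excess risk at least $c_0|\theta-\theta^\star|$ throughout one of the two sides of $\theta^\star$. Then every policy has worst-case excess risk $\Omega(\min\{M,R\})$, even if a conditionally independent $\mathrm{Bernoulli}(p(\theta_t))$ label arrives with $Y_t$. The constant depends only on the decision model.*

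Theorem 1 does not limit the number of identities, and its hard instance lets individual honest sources be biased. The next result shows that the exponent $3/4$ persists with unbiased honest sources. It also determines how many identities the attacker needs.

**Theorem 2 (Finitely many identities).** *Let $k\ge1$ and $n\ge2$ be integers, and set $\varepsilon=1/n$, $\ell=\log(1+n)$, $D=1$, $\tau=1/2$ and $b_t\equiv0$. Consider fixed panels of at most $kn$ sources with fixed weights. At most $k$ sources are strategic, with total weight at most $\varepsilon$. The minimax expected cumulative error is*

$$\Theta\Big(\min\Big\{\varepsilon T,\ \sqrt\varepsilon\,\ell^{1/4}T^{3/4},\ \sqrt{k\ell T}\Big\}\Big).$$

*The lower bound holds even when every honest score has conditional mean $\theta_t$ given $\theta_t$, $S$ and the past.*

## 5 Related Work

The FARR-SC paper is the closest work. Our main lower bound extends its device of hiding different strategic subsets behind identical batches, so that one subset encodes many successive surprises. Corollaries 1 and 2 reuse its budget accounting and decision transfer.

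The idea of limiting total Sybil damage through later outcomes appears in the influence limiter of Resnick & Sami (2007) and in DSybil (Yu et al., 2009). The influence limiter makes honest raters earn influence, at an information cost per rater. Here newcomers receive their full input weight. Kane et al. (2024) obtain $\ell_2$ error $O(\delta\log T)$ without validation, for a fixed panel whose honest trajectories are $(\epsilon,\delta)$-stable. We use validation and assume neither stability nor a fixed panel. Charikar et al. (2017) combine trusted and untrusted data offline. Recent papers study optimal one-shot caps (Lam, 2026), certified corruption counts for leaderboards (Khosravi & Huo, 2026), and the resource cost of sustained influence (Maleki et al., 2026). These address different objectives from cumulative estimation error.

The estimator draws on several established tools. Its update descends from exponentiated gradient (Kivinen & Warmuth, 1997) and from competing with an average of awake specialists (Freund et al., 1997). Applying those bounds to a fixed panel, with the usual delay reduction, gives error $O((\varepsilon D)^{1/4}T^{3/4})$. Theorem 1 improves the power of $\varepsilon$ and removes $D$ from the $T^{3/4}$ term. Favoring one comparator, here honesty, follows the asymmetric regret idea of Even-Dar et al. (2007) and Kapralov & Panigrahy (2011).

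Comparison with an undelayed sequence, and the resulting separation of noise from delay, are known in stochastic optimization (Mania et al., 2017; Stich & Karimireddy, 2020). Repeating an instance for $D$ rounds comes from Weinberger & Ordentlich (2002). The regimes of Theorem 2 are sequential counterparts of convex and sparse aggregation rates (Tsybakov, 2003; Rigollet & Tsybakov, 2011), and its last upper bound is ordinary exponential weighting.

## 6 Limitations

*Guarantee.* The bounds concern expected cumulative error of a new estimator, and do not analyze the implemented FARR-SC policy. We report no experiments. *Validation.* Outcomes must be conditionally unbiased, so corrupted validation is not covered. *Tuning.* The optimal rate uses known bounds $M,A,\tau$ and $b_t$, although inequality (4) below holds for every choice of $\pi$ and $\lambda$. *Constants.* We do not claim that the numerical constants or the factor $1+\varepsilon_t^2$ are optimal.

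## 7 Conclusion

Total strategic mass determines the damage when the attacker can keep replacing its sources. When sources must be reused, the damage also depends on purchased capacity, validation delay and validation noise. Theorem 1 gives this dependence up to universal constants and turns a one-time budget into a long-run guarantee.

## A Theory Details

### A.1 The ledger potential

Let $\phi(G)=\int_0^Gq$ and $\psi=\sqrt{q+\pi}=\sqrt\pi\,e^{\Lambda/2}$.

**Lemma 1 (Local smoothness).** *We have $\phi(G)\ge\max\{0,G-2\ell\}$ and $0\le\psi'\le\psi/2$. For $|g|\le1$,*

$$\phi(G+g)\le\phi(G)+q(G)g+\psi(G)^2g^2,$$

$$|\psi(G+g)-\psi(G)|\le\psi(G)|g|,\qquad|\psi(G+g)-\psi(G)-\psi'(G)g|\le\psi(G)g^2.$$

*Proof.* The first claim holds because $\phi\ge0$ and $q=1$ beyond $\ell+1\le2\ell$.

Since $\Lambda$ is 1-Lipschitz, $|q(G+u)-q(G)|\le\psi(G)^2(e^{|u|}-1)$. Integrate and use $e^{|g|}-1-|g|\le g^2$ to get the bound on $\phi(G+g)$.

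Finally, $\Lambda'$ takes values in $[0,1]$ and is 1-Lipschitz. Hence $0\le\psi'\le\psi/2$ and $|\psi''|\le3\psi/4$ almost everywhere. Between $G$ and $G+g$ we have $\psi\le e^{1/2}\psi(G)$. Taylor's formula gives the last two bounds. □

We use $\alpha\le\alpha D\le\alpha N=\lambda/200$ throughout. In particular, $|g_{i,t}|\le1$. Write

$$\bar y_t=\mathbb E_ty_t,\qquad v=\alpha^2N,\qquad\gamma_t=m_t+\pi=\int_{W_t}\psi(G_{i,t})^2.$$

Define a drift bound $f_t$, a variance bound $v_t$ and a gain $\Gamma_t$ as follows.

| Round | $f_t$ | $v_t$ | $\Gamma_t$ |
|---|---|---|---|
| Regular | $\lvert\bar y_t\rvert+6\alpha\lambda$ | $v$ | $(1-\varepsilon_t)(h_t-z_t)\bar y_t+6\alpha\lambda(m_t-\varepsilon_t)$ |
| Saturated | $8\alpha$ | $0$ | $8\alpha(m_t-\varepsilon_t)$ |

Clipping is 1-Lipschitz and $\rho_t\ge\lambda\pi$, so $y_t$ has conditional variance at most $v$. Therefore

$$|\mathbb E_tg_{i,t}|\le f_t\le1,\qquad\mathbb E_tg_{i,t}^2\le f_t^2+v_t,\qquad Dv_t\le1.\tag{1}$$

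Set $K_t=\gamma_t(Df_t^2+v_t)$.

**Lemma 2 (Capacity bounds the net gain).** $\mathbb E\sum_t(\Gamma_t-K_t)\le2\ell A$.

*Proof.* The definitions of $h_t$ and $z_t$ give

$$\int_{W_t}(1-\mathbf 1_S(i))(x_{i,t}-z_t)=(1-\varepsilon_t)(h_t-z_t),\qquad \int_{W_t}(1-q(G_{i,t}))(x_{i,t}-z_t)=0.$$

Subtracting,

$$\int_{W_t}\big(q(G_{i,t})-\mathbf 1_S(i)\big)(x_{i,t}-z_t)=(1-\varepsilon_t)(h_t-z_t).\tag{2}$$

Let $\Phi_t=\int[\phi(G_{i,t})-\mathbf 1_S(i)G_{i,t}]$. By Lemma 1, (1) and (2),

$$\mathbb E_t\Phi_{t+1}-\Phi_t\le\int_{W_t}\big(q(G_{i,t})-\mathbf 1_S(i)\big)\mathbb E_tg_{i,t}+\gamma_t(f_t^2+v_t)\le-\Gamma_t+K_t.$$

We have $\Phi_1=0$. The integrand of $\Phi_{T+1}$ is zero on unused layers, nonnegative on honest layers, and at least $-2\ell$ on strategic layers. Hence $\Phi_{T+1}\ge-2\ell A$. Sum over $t$. □

### A.2 The cost of delay

Let $J_t=\int\big(\psi(G_{i,t})-\psi(G_{i,t-D+1})\big)^2$, with the integral taken over all layers.

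**Lemma 3 (Live and replayed estimates).** *In regular rounds, $|\widehat\theta_t-z_t|\le4\rho_t+8J_t/\lambda$. Moreover,*

$$\frac8\lambda\,\mathbb E\sum_tJ_t\le\frac1\alpha\,\mathbb E\sum_tK_t.$$

*Proof.* The definitions of the two means give

$$(1-m_t)(z_t-\widehat\theta_t)=\int_{W_t}\big(q(G_{i,t-D+1})-q(G_{i,t})\big)(x_{i,t}-\widehat\theta_t).$$

In a regular round, $1-m_t\ge1/4$. Use $q=\psi^2-\pi$, the inequality $|a^2-a'^2|\le2a|a-a'|+(a-a')^2$ for $a\ge0$, and Cauchy–Schwarz. This yields

$$|\widehat\theta_t-z_t|\le8\sqrt{\gamma_tJ_t}+4J_t\le4\lambda\gamma_t+8J_t/\lambda.$$

For the second claim, fix a layer $i$ and let $X_r=\psi(G_{i,r+1})-\psi(G_{i,r})$. This vanishes unless $i\in W_r$. On $W_r$, Lemma 1 and (1) give

$$\mathbb E_rX_r^2\le\psi(G_{i,r})^2(f_r^2+v_r),\qquad|\mathbb E_rX_r|\le\psi(G_{i,r})\big(\tfrac32f_r+v_r\big).$$

Since $Dv_r\le1$, it follows that $\int[\mathbb E_rX_r^2+D(\mathbb E_rX_r)^2]\le6K_r$.

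The variables $X_r-\mathbb E_rX_r$ are martingale differences. So, for any window $I$ of at most $D$ rounds,

$$\mathbb E\Big(\sum_{r\in I}X_r\Big)^2\le2\sum_{r\in I}\mathbb E\big[X_r^2+D(\mathbb E_rX_r)^2\big].$$

Integrate over layers. Each round lies in at most $D$ of the windows defining the $J_t$, so $\mathbb E\sum_tJ_t\le12D\,\mathbb E\sum_tK_t$. Finally, $96D/\lambda\le1/\alpha$. □

### A.3 The one-round inequality and the upper bound

Let $e_t=|z_t-\theta_t|+4\rho_t$ in regular rounds and $e_t=1$ in saturated rounds. Put $d_t=|h_t-\theta_t|$ and $\bar b_t=\frac12(b_t+d_t^2/b_t)$, with $0/0=0$. Assumption 1 gives $\mathbb E\bar b_t\le\mathbb Eb_t$.

**Lemma 4 (Gain pays for error).** *In every round,*

$$e_t+\frac{2K_t-\Gamma_t}\alpha\le\bar b_t+\varepsilon_t^2b_t+7\lambda\varepsilon_t+6\lambda\pi.$$

*Proof.* Drop the index $t$. In a saturated round, $\Gamma/\alpha\ge2$. Also $\gamma\le3/2$, so $2K/\alpha\le192D\alpha<1$. The left side is then negative.

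Now consider a regular round. Write $u=|\theta-z|$, $c=b+\rho$ and $\kappa=1-\varepsilon\ge1/2$. Reversing the signs of $\theta-z$, $h-z$ and $Y-z$ together leaves the claim unchanged, so assume $\theta\ge z$.

*Step 1: clipping.* We claim that some $s\in[0,u/c]$ satisfies

$$|\bar y/\alpha-s|\le\lambda/200,\qquad\text{and either }s=u/c\text{ or }s\ge2.\tag{3}$$

Write $y=\operatorname{clip}(\alpha u/c+\xi)$, where $\mathbb E_t\xi=0$ and $\mathbb E_t\xi^2\le v=\alpha\lambda/200$. Note that $(|\xi|-\frac14)_+\le\xi^2$.

If $\alpha u/c\le1/4$, clipping changes its argument by at most $\xi^2$, so $s=u/c$ works. Otherwise,

$$\tfrac14+\xi-\xi^2\le\operatorname{clip}(\tfrac14+\xi)\le y\le\alpha u/c+\xi+\xi^2.$$

Hence $\frac14-v\le\bar y\le\alpha u/c+v$. Since $\alpha\le1/200$, the choice $s=\min\{u/c,\bar y/\alpha\}$ is at least $2$ and satisfies (3).

*Step 2: the first-order term.* By (2), $\kappa|h-z|\le m+\varepsilon$. Also $h-z\ge u-d$. Thus (3) gives

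$$\kappa(h-z)\bar y/\alpha\ge\kappa(u-d)s-\rho/200-\lambda\varepsilon.$$

Both alternatives in (3) imply $(u-cs)(1-\kappa s)\le0$. With $a=s-1$ and $p=s-d/c$, we obtain

$$\begin{aligned}
u-\kappa(u-d)s&\le cs-\kappa(cs-d)s\\
&=\tfrac12(c+d^2/c)+c\Big[\varepsilon p-\tfrac\kappa2(a^2+p^2)-\tfrac\varepsilon2(a-p)^2\Big]\\
&\le\tfrac12(c+d^2/c)+c\varepsilon^2-ca^2/4\\
&\le\bar b+\varepsilon^2b+\tfrac34\rho-ca^2/4.
\end{aligned}$$

The third line uses $\kappa\ge1/2$ and $\varepsilon p-p^2/4\le\varepsilon^2$.

*Step 3: the second-order term.* By (3), $(\bar y/\alpha)^2\le(|a|+2)^2\le2a^2+8$. Since $\rho=\lambda\gamma\le c$,

$$\frac{2K}\alpha\le4\gamma D\alpha(\bar y/\alpha)^2+144\gamma D\alpha\lambda^2+2\gamma\alpha N\le\frac\rho{50}(2a^2+8)+0.73\rho\le\frac{ca^2}{25}+\rho.$$

Combining Steps 2 and 3,

$$u+4\rho+2K/\alpha-\kappa(h-z)\bar y/\alpha\le\bar b+\varepsilon^2b+6\rho+\lambda\varepsilon.$$

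Subtract $6\lambda(m-\varepsilon)=6\rho-6\lambda(\varepsilon+\pi)$ from both sides to finish. □

*Proof of the upper bound in Theorem 1.* The error in a saturated round is at most one. Lemma 3 therefore gives

$$\mathbb E\sum_t|\widehat\theta_t-\theta_t|\le\mathbb E\sum_t\Big(e_t+\frac{K_t}\alpha\Big)=\mathbb E\sum_t\Big(e_t+\frac{2K_t-\Gamma_t}\alpha\Big)+\frac1\alpha\mathbb E\sum_t(\Gamma_t-K_t).$$

By Lemmas 2 and 4, for every choice of $\pi$ and $\lambda$,

$$\mathbb E\sum_t|\widehat\theta_t-\theta_t|\le\mathbb E\sum_t(1+\varepsilon_t^2)b_t+7\lambda M+6\lambda\pi T+400A\log\Big(1+\frac1\pi\Big)\Big(\frac D\lambda+\frac{\tau^2}{\lambda^3\pi^2}\Big).\tag{4}$$

If $150R\le M$, the choices $\pi=M/T$ and $\lambda=5R/M$ are admissible. The terms after the clean error then total

$$65R+400\Big(\frac{R_1^2}{5R}+\frac{R_2^4}{125R^3}\Big)\le145R.$$

Otherwise the estimator is the weighted average. Its error is at most $d_t+\varepsilon_t$, and $\mathbb Ed_t\le\mathbb Eb_t$. □

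### A.4 The matching lower bound

The construction hides many independent signs in one strategic set, then uses one sign per phase. Set

$$\mu=\frac M{4T}\le\frac18,\qquad\Delta=\frac{\min\{M,\max(R_1,R_2)\}}{4T},\qquad\delta=\frac\Delta\mu\le1,\qquad n=\lfloor\ell/\delta^2\rfloor\ge1.$$

**Lemma 5 (One subset hides $n$ signs).** *There are a finite weighted panel, $n$ fixed score vectors, and numbers $\Delta_1,\dots,\Delta_n\in[\Delta/8,\Delta]$ with the following property. For every $\xi\in\{\pm1\}^n$, some strategic subset of weight $\mu$ makes the honest aggregate of score vector $r$ equal to $\frac12-\xi_r\Delta_r$ for all $r$.*

*Proof.* Let $\omega$ be uniform on $\{\pm1\}^n$. For fixed $\xi$, define

$$Q_0=1,\qquad I_r=\mathbf 1\{Q_{r-1}\le1/(2\mu)\},\qquad Q_r=Q_{r-1}(1+\delta\xi_r\omega_rI_r).$$

This is a martingale with $0\le Q_r\le1/\mu$ and $\mathbb EQ_r^2\le(1+\delta^2)^n\le e^\ell$.

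Put $p_r=\mathbb E[Q_{r-1}I_r]$. Replacing each coordinate $\omega_j$ by $\xi_j\omega_j$ shows that $p_r$ does not depend on $\xi$. Moreover,

$$1\ge p_r\ge1-2\mu\,\mathbb EQ_{r-1}^2\ge1-\frac M{2T}\Big(1+\frac TM\Big)\ge\frac14,\qquad\mathbb E[Q_n\omega_r]=\mathbb E[Q_r\omega_r]=\delta\xi_rp_r.$$

Give each $\omega$ an interval of length $2^{-n}$. Under $\xi$, mark an initial fraction $\mu Q_n(\omega)\le1$ of that interval as strategic. Cut each interval at the endpoints arising from all $2^n$ choices of $\xi$. The pieces are the sources, and their lengths are the weights. This panel is finite and does not depend on $\xi$. Its strategic weight is $\mu\,\mathbb EQ_n=\mu$.

In score vector $r$, every source in interval $\omega$ reports $(1+\omega_r)/2$. The honest aggregate is

$$\frac{\frac12-\frac\mu2(1+\delta\xi_rp_r)}{1-\mu}=\frac12-\xi_r\Delta_r,\qquad\Delta_r=\frac{\Delta p_r}{2(1-\mu)}\in[\Delta/8,\Delta].\qquad\square$$

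Further subdivision puts every source below any prescribed positive cap.

*Proof of the lower bound in Theorem 1.* Use $P=\lfloor A/\mu\rfloor$ disjoint copies of this panel in succession, with independent uniform signs. Each panel shows its $n$ score vectors in order, repeating each for a phase of $H$ rounds. Here

$$H=D\ \text{ if }R_1\ge R_2,\qquad H=\lceil\tau^2/(16\Delta^2)\rceil\ \text{ otherwise}.$$

The number of available phases is

$$Pn\ge\frac A{2\mu}\cdot\frac\ell{2\delta^2}=\frac{AM\ell}{16T\Delta^2}.$$

Thus $PnH\ge T(R_1/(4T\Delta))^2\ge T$ in the first case, and $PnH\ge T(R_2/(4T\Delta))^4\ge T$ in the second. Stop after $T$ rounds and set $\theta_t=h_t$. The capacity is at most $P\mu\le A$, and the total mass is $\mu T\le M$.

If $H\le D$, set $Y_t=\theta_t$. No outcome from a phase arrives during that phase.

If $H>D$, we are in the second case and $\Delta<\tau/4$. Given the signs, draw the outcomes independently from $\{\frac12-\tau,\frac12+\tau\}$ with means $\theta_t$. With $a=\Delta_r/\tau\le1/4$, the KL divergence between the two possible laws of one outcome is

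$$a\log\frac{1+a}{1-a}\le4a^2.$$

The learner sees at most $H-1\le\tau^2/(16\Delta^2)$ outcomes from the current phase. Their total divergence is at most $1/4$.

Both outcome rules satisfy Assumption 1. The batches and all outcomes from earlier phases are independent of the current sign. By Pinsker's inequality, the learner's two possible observation laws have total variation distance at most $1/2$. Every guess of the current sign therefore errs with probability at least $1/4$.

Apply this to the guess obtained by comparing $\widehat\theta_t$ with $1/2$. It gives $\mathbb E|\widehat\theta_t-\theta_t|\ge\Delta_r/4\ge\Delta/32$. Sum over $t$ and fix signs that attain at least the average. The expected error is at least $T\Delta/32\ge\min\{M,R\}/256$. □

### A.5 Budgets and decisions

*Proof of Corollary 1.* Let $V_j$ be the largest validation mass that source $j$ attains. The budget gives $|S|\le B/c_{\rm src}$ and $\sum_{j\in S}V_j\le B/c_{\min}$. Hence the peak unnormalized strategic weights sum to at most $A_BW_{\min}$.

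After normalization, the capacity is at most $A_B$ and $\varepsilon_t\le A_B/(1+A_B)\le1/2$. Apply Theorem 1 with $A=A_B$ and $M=TA_B/(1+A_B)$. □

*Proof of Corollary 2.* Replacing $\theta_t$ by $\widehat\theta_t$ changes every action's risk by at most $L_RL_p|\widehat\theta_t-\theta_t|$. This gives the upper bound.

For the converse, apply $x\mapsto\theta^\star+\eta(x-\frac12)$ to the scores, qualities and outcomes of A.4. Take $\eta\in(0,1]$ small enough that the image lies in $[0,1]$ and in the stated neighborhood, with $p$ bounded away from $0$ and $1$ there.

Each failure label adds divergence at most $C\eta^2\Delta^2$, where $C$ depends only on $p$ and $\theta^\star$. At most $\tau^2/(16\Delta^2)$ labels from the current phase are visible. For a sufficiently small constant $\eta$, the total divergence is thus at most $1/2$, and the total variation distance is still at most $1/2$.

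Assign to each action a side on which it is costly, and read the action as a guess of the other side. This guess errs with probability at least $1/4$, and each error costs at least $c_0\eta\Delta/8$. Sum over rounds. □

### A.6 Finitely many identities

*Proof of Theorem 2. Upper bounds.* Apply Theorem 1 with $M=\varepsilon T$ and $A=\varepsilon$. Since $\min\{\varepsilon T,\varepsilon\sqrt{T\ell}\}\le\varepsilon\ell^{1/4}T^{3/4}$, this gives the first two terms.

For the third, there are at most $(en)^k$ admissible strategic sets. Treat the honest aggregate under each as an expert. For squared loss on $[0,1]$, exponential weighting at rate $1/2$ has regret at most twice the logarithm of the number of experts (Cesa-Bianchi & Lugosi, 2006, Section 3.3). One expert predicts $\theta_t=\mathbb E_tY_t$, so

$$\mathbb E\sum_t(\widehat\theta_t-\theta_t)^2\le2k\log(en)\le4k\ell.$$

Cauchy–Schwarz bounds the absolute error by $2\sqrt{k\ell T}$.

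*Lower bound.* Fix an integer $1\le m\le k$, and take $m$ groups of $n$ equally weighted sources. Choose one strategic source uniformly and independently from each group. Let

$$x_{j,t}=\frac12+\frac a4\omega_{j,t},\qquad a=\min\Big\{1,\frac m\varepsilon\sqrt{\frac{\ell}{10T}}\Big\},$$

where the $\omega_{j,t}$ are independent uniform signs, independent of $S$. Set $\theta_t=h_t$ and $Y_t\sim\mathrm{Bernoulli}(\theta_t)$. Given $S$, $\theta_t$ and the past, the honest scores are exchangeable with average $\theta_t$. Each is therefore unbiased.

Let $\bar x_t\in[\frac14,\frac34]$ be the average of all scores. Then

$$\mathbb E(\theta_t-\bar x_t)^2=\frac{a^2}{16\,mn(n-1)}\le\frac{a^2\varepsilon^2}{8m}.$$

The batches alone carry no information about $S$. By the chain rule, the mutual information between $S$ and all the data is at most

$$\sum_t\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(\theta_t)\,\|\,\mathrm{Ber}(\bar x_t)\big)\le\frac{16}3\cdot\frac{Ta^2\varepsilon^2}{8m}\le\frac{m\ell}{10}.$$

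Fix $t$. Draw $S'$ from the posterior of $S$ given the data before round $t$, conditionally independently of $S$. Let $X$ count the groups in which $S$ and $S'$ agree. For two independent draws from the prior, we would have $\mathbb Ee^{\ell X}=2^m$. Data processing and the variational formula for KL divergence thus give

$$\ell\,\mathbb EX\le m\ell/10+m\log2.$$

Since $\ell\ge\log3$, we get $\mathbb EX\le3m/4$.

The honest aggregates of batch $t$ under $S$ and $S'$ differ by $a/(4m(n-1))$ times a sum of $2(m-X)$ independent signs. A sum of $r$ independent signs has mean absolute value at least $\sqrt{r/2}$ (Szarek, 1976). By symmetry between $S$ and $S'$ and the triangle inequality,

$$2\,\mathbb E|\widehat\theta_t-\theta_t|\ge\frac{a\varepsilon}{4m}\,\mathbb E\sqrt{m-X}\ge\frac{a\varepsilon}{4m}\cdot\frac{\mathbb E(m-X)}{\sqrt m}\ge\frac{a\varepsilon}{16\sqrt m}.$$

The cumulative error is therefore at least

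$$\frac1{32}\min\Big\{\frac{\varepsilon T}{\sqrt m},\ \sqrt{\frac{m\ell T}{10}}\Big\}.$$

Put $m^\star=\varepsilon\sqrt{T/\ell}$ and choose $m=\min\{k,\lceil m^\star\rceil\}$. The cases $m^\star\le1$, $1<m^\star\le k$ and $m^\star>k$ give the three terms of the theorem, in that order. □
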